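\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\I}{\mathbf 1}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}

\title{{\Large\bf WHICH EXERCISE ERRORS ARE REGULARISERS?\\[4pt]
BERMUDAN OPTIONS AND GAMES WITH NOISY DECISIONS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
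In this paper, we study the expected payoff of a Bermudan option whose holder reads her own continuation value with an independent additive error at each date. The error affects her decision but is never paid. The entropy-regularised price of Chee, Frikha and Li is such a payoff, and we ask which other error laws produce a regularised price. They are exactly the laws of $\zeta/U$, with $U$ uniform on $(0,1)$ and independent of $\zeta$. They are also exactly the laws for which game options, with an error common to both players, obey the comparison principle. For symmetric errors with a continuous density, we find a sharp threshold for perpetual options on finite Markov chains: the pricing equation is a contraction for discount factors below it, and is PPAD-hard to solve approximately for rational discount factors above it. For the Boltzmann rule the threshold is about $0.909$. Finally, we let the holder choose between a known exercise value and $n$ continuations read with i.i.d.\ errors. Her payoff is a regularised price for every $n$ if and only if the error has the law of $\zeta/U$ with $\zeta\geq0$. The proof represents this payoff through the revenue of a second-price auction, whose quantiles we show to be convex.
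\end{abstract}

\tableofcontents

\section{Introduction}

Pricing a contract with early exercise is a problem of optimal stopping. Given a reward process $P$, a maturity $T$ and a finite set $S$ of earlier dates, the value of the Bermudan option is
\[
\esssup_{\tau\in\cT_{t,T}(S)}\EE[P_\tau\,|\,\cF_t],
\]
where $\cT_{t,T}(S)$ consists of the stopping times with values in $(S\cup\{T\})\cap[t,T]$. If the issuer may cancel the contract, one obtains the game option of Kifer \cite{K2000}. The optimal decision is a discontinuous function of the difference between the reward and the continuation value, and there are two common ways to smooth it.

The first changes the objective by adding a penalty, usually an entropy, on the randomised decision. See Geist \emph{et al.}\ \cite{GSP2019} for Markov decision processes, and Dong \cite{D2024}, Dianetti \emph{et al.}\ \cite{DFX2024} and Chee \emph{et al.}\ \cite{CFL2025,CFL2026} for stopping problems. The result is again an optimisation problem, so its value is monotone and convex in the reward.

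The second keeps the objective and lets the holder make mistakes. She compares the reward with a noisy reading of her own continuation value, and she receives the reward and nothing else. This is the agent quantal response equilibrium of McKelvey and Palfrey \cite{MP1998}, and it is the fixed point sought by on-policy learning with persistent exploration \cite{SJLS2000}. Gad and Pedersen \cite{GP2015} study a related model for the American put. Here the value solves a self-consistency equation, which need not come from any optimisation problem.

In the work of Chee, Frikha and Li \cite{CFL2025} the two constructions happen to agree. Their entropy-regularised backward stochastic differential equation (BSDE) at temperature $\lambda$ has the driver $\lambda\Phi(\cdot/\lambda)$, where
\begin{equation}\label{PhiPsi}
\Phi(x)=\ln\frac{e^x-1}{x}=x\Psi(x).
\end{equation}
They prove that $\Psi$ is a distribution function \cite[Lemma 6.3]{CFL2025} and use it as an exercise probability. Consequently their regularised price is the actual expected payoff of a holder whose errors have distribution function $\Psi$. This leads to our question: \emph{which error laws are regularisers, and what happens for those which are not?}

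The classical link between random utility and regularisation, see Rust \cite{R1987} and Hofbauer and Sandholm \cite{HS2002}, does not answer this question, because there the shock is part of the payoff. For unpaid errors, the results we know of concern particular rules. Littman \cite{L1996} observed that the Boltzmann average is not a non-expansion. Asadi and Littman \cite{AL2017} exhibited multiple fixed points, and recovered a log-mean-exp value by solving for a separate temperature in each state. Song \emph{et al.}\ \cite{SPC2019} bounded the error of the Boltzmann iteration. Non-expansion was proved by Singh \emph{et al.}\ \cite{SJLS2000} for rules based on ranks, and by Miahi \emph{et al.}\ \cite{MMAMW2023} for a rule based on inverse gaps.

We give necessary and sufficient conditions on the error $\xi$, with no regularity assumption on its law. The option price is regularised precisely when $\xi$ has the law of $\zeta/U$, with $U$ uniform and independent of $\zeta$. The comparison principle holds under a weaker tail condition, which still excludes every non-zero integrable error (Theorem \ref{thm:option}). For games with an error common to both players, the comparison principle alone forces the form $\zeta/U$ (Theorem \ref{thm:game}). These one-dimensional statements are elementary, and their analytic core is Khinchin's representation of unimodal laws \cite[Section V.9]{F1971}. They prepare the two main results.

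The first, Theorem \ref{thm:threshold}, concerns symmetric errors with a continuous density and perpetual options on finite Markov chains. It gives the exact discount factor at which the pricing equation passes from being a contraction to being PPAD-hard. Hardness was known for stationary equilibria of general-sum stochastic games \cite{DGZ2023,JMS2023}, and we borrow from those works the idea of simulating gates by states. Here there is a single decision maker, whose only choice is when to stop.

The second, Theorem \ref{thm:many}, concerns a choice between a known exercise value and $n$ continuations with i.i.d.\ errors. The law $\Psi$ already violates comparison for $n=2$, and it is not evident that any non-zero error works for every $n$. We show that the payoff is regularised for every $n$ if and only if $\xi$ has the law of $\zeta/U$ with $\zeta\geq0$. Thus the errors must be optimistic, and once they are, the two-action stopping problem decides the question for any number of actions. The proof combines an instance of Myerson's revenue formula \cite{M1981} with a log-concavity inequality for Bernoulli trials.

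\medskip
\noindent\textbf{Organization of the paper.}
\smallskip

Section 2 fixes the notation. Section 3 classifies the error laws for the Bermudan option and studies the perpetual problem. Section 4 treats the game option, and Section 5 the option with several continuations. The Appendix contains the hardness reduction and the log-concavity inequality.

\section{Tools and Notations}

Let $(\Omega,\cF,\PP,\FF)$ be a filtered probability space satisfying the usual conditions. The exercise dates are $0=t_0<\dots<t_N<t_{N+1}=T$, with $N\geq0$, and $S=\{t_0,\dots,t_N\}$. Rewards are real-valued, adapted and integrable. We call these data a \emph{model}. A \emph{one-date model} has $N=0$ and deterministic rewards.

Given a terminal value and a driver, an equation of the form
\[
V_t=P_T-(M_T-M_t)+\sum_{t\leq t_i<T}f_i(V_{t_i+}),
\]
with $M$ a martingale, is understood as in \cite[Proposition 3.1]{CFL2025}. It amounts to the backward recursion
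\[
V_T=P_T,\qquad V_{t_i+}=\EE[V_{t_{i+1}}|\cF_{t_i}],\qquad V_{t_i}=V_{t_i+}+f_i(V_{t_i+}),
\]
with $V_t=\EE[V_{t_{i+1}}|\cF_t]$ on $(t_i,t_{i+1}]$. All our drivers have linear growth, so the recursion has a unique integrable solution.

Throughout, $\lambda>0$ is fixed and $\xi$ is a real random variable. We write
\[
F(x)=\PP(\xi\leq x),\qquad g(x)=xF(x).
\]
The letters $U,U_0,U_1,\dots$ denote independent uniform variables on $(0,1)$. In an expression such as $\zeta/U$, the numerators are always independent of these uniform variables.

A function $H:\RR^m\to\RR$ is a \emph{regularised maximum} if
\[
H(q)=\sup_{p\in\Delta_m}\{p\cdot q-h(p)\}
\]
for some penalty $h:\Delta_m\to\RR\cup\{+\infty\}$ on the probability simplex $\Delta_m$. We shall use the following standard fact.

\begin{lem}\label{lem:fenchel}
Suppose that $H:\RR^m\to\RR$ satisfies $H(q)\leq\max_jq_j$. Then $H$ is a regularised maximum if and only if it is convex. In that case it is non-decreasing in each variable.
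\end{lem}

\begin{proof}
A supremum of non-decreasing affine functions is convex and non-decreasing. Conversely, a finite convex function equals its biconjugate, and $H\leq\max$ forces its conjugate to be $+\infty$ outside $\Delta_m$.
\end{proof}

\section{Bermudan Option}

\subsection{Representation of the value of a noisy holder}

Let $\xi_0,\dots,\xi_N$ be independent copies of $\xi$, independent of $\cF_T$. Consider the BSDE
\begin{equation}\label{bsde}
V_t=P_T-(M_T-M_t)+\sum_{t\leq t_i<T}\lambda g\Big(\frac{P_{t_i}-V_{t_i+}}{\lambda}\Big)
\end{equation}
and the random times
\[
\tau_t=\inf\{t_i\in S:\ t_i\geq t,\ V_{t_i+}+\lambda\xi_i\leq P_{t_i}\}\wedge T .
\]
The next lemma says that $V$ is the payoff of the rule which it generates.

\begin{lem}\label{lem:verif}
For every $t\in[0,T]$, we have $V_t=\EE[P_{\tau_t}|\cF_t]$.
\end{lem}

\begin{proof}
The claim holds at $T$. If it holds at $t_{i+1}$, it holds on $(t_i,t_{i+1}]$ by the tower property. The error $\xi_i$ is independent of the $\sigma$-field generated by $\cF_T$ and $P_{\tau_{t_{i+1}}}$. With $p=F((P_{t_i}-V_{t_i+})/\lambda)$, we therefore obtain
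\[
\EE[P_{\tau_{t_i}}|\cF_{t_i}]=pP_{t_i}+(1-p)V_{t_i+}=V_{t_i}.\qedhere
\]
\end{proof}

For $F=\Psi$ we have $g=\Phi$, and \eqref{bsde} is the entropy-regularised BSDE of \cite{CFL2025}.

\begin{defi}
The law of $\xi$ satisfies the \emph{comparison principle for options} if, in every model, $P\leq P'$ implies $V\leq V'$. It is a \emph{regulariser} if there exists $h:[0,1]\to\RR\cup\{+\infty\}$ such that, in every model,
\begin{equation}\label{regbsde}
V_t=P_T-(M_T-M_t)+\sum_{t\leq t_i<T}\ \sup_{p\in[0,1]}\big\{p(P_{t_i}-V_{t_i+})-\lambda h(p)\big\}.
\end{equation}
\end{defi}

This definition covers penalties on relaxed controls, such as the differential entropy of \cite{CFL2025}. One takes for $h(p)$ the infimum of the penalty over the laws on $[0,1]$ with mean $p$.

\subsection{Classification of the error laws}

\begin{theorem}\label{thm:option}
Let $\xi$ be any real random variable.
\begin{enumerate}
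\item[(a)] The comparison principle for options holds if and only if
\begin{equation}\label{tail}
x\mapsto x\,\PP(\xi>x)\quad\text{and}\quad x\mapsto x\,\PP(\xi\leq-x)\quad\text{are non-decreasing on }(0,\infty).
\end{equation}
\item[(b)] The following are equivalent: the law of $\xi$ is a regulariser; $g$ is convex; $\xi$ has the law of $\zeta/U$ for some real random variable $\zeta$. The distribution function of $\zeta$ is then the right derivative of $g$.
\item[(c)] For every penalty $h$ which is finite on $(0,1)$ and has infimum zero, exactly one error law satisfies \eqref{regbsde} in every model.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $\lambda=1$. One step of the recursion is then $V_{t_i}=H(P_{t_i},V_{t_i+})$, where
\[
H(a,c)=c+g(a-c)\leq a\vee c .
\]

\noindent\emph{Step 1: Comparison.} If $H$ is non-decreasing in both variables, comparison follows by backward induction. One-date models give the converse. Hence comparison holds if and only if both
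\[
g(x)=x\,\PP(\xi\leq x)\qquad\text{and}\qquad x-g(x)=x\,\PP(\xi>x)
\]
are non-decreasing on $\RR$. Both functions are non-positive for $x\leq0$ and non-negative for $x\geq0$. The first is always non-decreasing on $[0,\infty)$, and the second on $(-\infty,0]$. The remaining conditions are \eqref{tail}.

\smallskip
\noindent\emph{Step 2: Regularisers.} By one-date models, the law is a regulariser if and only if $H$ is a regularised maximum. By Lemma \ref{lem:fenchel}, this means that $g$ is convex. If $\zeta$ has distribution function $G$, then
\begin{equation}\label{khinchin}
x\,\PP(\zeta/U\leq x)=x\int_0^1G(ux)\,du=\int_0^xG(y)\,dy,
\end{equation}
which is convex with right derivative $G$.

Conversely, suppose that $g$ is convex. Its right derivative $G$ is non-decreasing and right-continuous. The limits of $G$ at $-\infty$ and $+\infty$ are those of $g(x)/x$, namely $0$ and $1$. Thus $G$ is the distribution function of some $\zeta$. By \eqref{khinchin}, the distribution functions of $\xi$ and $\zeta/U$ agree away from $0$, and hence everywhere.

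\smallskip
\noindent\emph{Step 3: Prescribed penalty.} For $h$ as in (c), the function $h^*(x)=\sup_p\{px-h(p)\}$ is convex and vanishes at $0$. It satisfies $px-h(p)\leq h^*(x)\leq x^+$ for all $p\in(0,1)$, so its limiting slopes are $0$ and $1$. Its right derivative is therefore a distribution function, and \eqref{khinchin} provides a law with $g=h^*$. This law is unique since $g$ determines $F$.
\end{proof}

\begin{cor}\label{cor:integrable}
If $\EE|\xi|<\infty$ and $\PP(\xi\neq0)>0$, the comparison principle for options fails.
\end{cor}

\begin{proof}
Both functions in \eqref{tail} tend to zero at infinity, and at least one takes a positive value.
\end{proof}

\begin{rem}
If $\xi=\zeta/U$, then \eqref{khinchin} gives
\[
H(a,c)=\EE\big[(a-\zeta^+)\vee(c-\zeta^-)\big].
\]
The noisy holder thus earns as much as a faultless holder who observes $\zeta$ and pays a fee $\zeta^+$ to exercise or $\zeta^-$ to continue. For the law $\Psi$ in \eqref{PhiPsi}, the variable $\zeta$ has distribution function $\Phi'(x)=(1-e^{-x})^{-1}-x^{-1}$. For the Shannon penalty $h(p)=p\ln(2p)+(1-p)\ln(2-2p)$, it is logistic. The Boltzmann rule, in which $\xi$ itself is logistic, corresponds to no penalty at all.
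\end{rem}

\subsection{Stability and the perpetual option}

We now measure how badly comparison can fail. In this subsection, $\xi$ is symmetric with a continuous density, and we normalise $\lambda=1$. Then $g$ is $C^1$ and $g(x)-g(-x)=x$, so that $H(a,c)=a+g(c-a)$. Set
\[
L=\sup_{x\in\RR}g'(x).
\]
Since $g(x)/x\to1$ as $x\to+\infty$, we have $L\in[1,\infty]$. Since $g'(x)+g'(-x)=1$, we have $\inf g'=1-L$. Hence $L=\sup|g'|$, and comparison holds if and only if $L=1$.

A \emph{perpetual model} consists of a finite state space, a real reward vector $P$, a discount factor $\gamma\in(0,1)$ and a sub-stochastic matrix $K$. The missing mass of $K$ is the probability that the contract lapses. The stationary form of \eqref{bsde} is
\begin{equation}\label{perp}
V=P+g(\gamma KV-P),
\end{equation}
where $g$ acts on each coordinate. A solution exists by Brouwer's theorem, because the right-hand side preserves the ball $\|V\|_\infty\leq\|P\|_\infty$. We call $V$ an \emph{$\varepsilon$-solution} if the two sides of \eqref{perp} differ by at most $\varepsilon$ in each coordinate.

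\begin{theorem}\label{thm:threshold}
Let $\xi$ be symmetric with a continuous density, and let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Over all models with exercise dates $t_0,\dots,t_N$, the best Lipschitz constant of $P_T\mapsto V_0$ for the supremum norm is $L^{N+1}$.
\item[(b)] If $\gamma L<1$, the right-hand side of \eqref{perp} is a contraction with constant $\gamma L$ in every perpetual model. In particular, the solution is unique.
\item[(c)] If $\gamma L>1$, there is a one-state model in which \eqref{perp} has at least three solutions.
\item[(d)] If $\gamma L>1$ and $\gamma$ is rational, there exists $\varepsilon>0$, depending only on $F$ and $\gamma$, for which the following problem is PPAD-hard: given rational $K$ and $P$, find a rational $\varepsilon$-solution of \eqref{perp}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Lipschitz bounds.} The map $c\mapsto H(a,c)$ is $L$-Lipschitz, while conditional expectations and $K$ do not increase the supremum norm. This proves (b) and the upper bound in (a). For any $z\in\RR$, choose deterministic rewards backwards in time so that $V_{t_i+}-P_{t_i}=z$ for every $i$. Then $\partial V_0/\partial P_T=g'(z)^{N+1}$, which gives the lower bound.

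\smallskip
\noindent\emph{Step 2: A change of variables.} For vectors $a$ and $b$, consider the system
\begin{equation}\label{network}
W=a+g(b+\gamma KW).
\end{equation}
Put $u=(\mathrm{Id}-\gamma K)^{-1}(a+b)$, $V=W-u$ and $P=a-u$. Then $V-P=W-a$ and $\gamma KV-P=b+\gamma KW$. Thus \eqref{network} is equivalent to \eqref{perp}, with the same residuals. For rational data, the transformation takes polynomial time.

\smallskip
\noindent\emph{Step 3: Three solutions.} Choose $z$ with $\gamma g'(z)>1$. Since $g'\leq1/2$ on $(-\infty,0]$, we have $z>0$. Define
\begin{equation}\label{theta}
\theta(v)=g(z+\gamma v)-g(z).
\end{equation}
Then $\theta(0)=0$ and $\theta'(0)>1$. Moreover, $\theta(-z/\gamma)=-g(z)>-z/\gamma$, and $\theta(v)\leq z+\gamma v<v$ for large $v$. Hence $\theta$ has a largest negative fixed point $v_0>-z/\gamma$ and a smallest positive fixed point $v_1$. The equation $W=\theta(W)$ is a one-state instance of \eqref{network}, which proves (c).

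The proof of (d) is given in Appendix \ref{app:ppad}.
\end{proof}

For the logistic law, $g'$ is maximal at the positive root of $x\tanh(x/2)=2$. For the standard Gaussian and Laplace laws, it is maximal at $\sqrt2$ and at $2$ respectively. For the Cauchy law, $g''(x)=2/(\pi(1+x^2)^2)>0$. Table \ref{tab} lists the resulting constants, which do not depend on the scale of the error.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Error law & Gaussian & Logistic & Laplace & Cauchy & $\Psi$\\
\midrule
$L$ & 1.129 & 1.100 & 1.068 & 1 & 1\\
Threshold $1/L$ & 0.886 & 0.909 & 0.937 & 1 & 1\\
Regulariser & no & no & no & yes & yes\\
\bottomrule
\end{tabular}
\caption{Critical discount factors, rounded to three decimals.}\label{tab}
\end{table}

\section{Bermudan Game Option}

We now allow the issuer to cancel the contract by paying $R$, where $R>P$ on $S$ and $R_T=P_T$. Both players act on the same reading $V_{t_i+}+\lambda\xi_i$ of the continuation value. The holder exercises if it is at most $P_{t_i}$, and the issuer cancels if it exceeds $R_{t_i}$. These events are disjoint. The induction of Lemma \ref{lem:verif} therefore shows that the solution of
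\begin{equation}\label{gamebsde}
V_t=P_T-(M_T-M_t)+\sum_{t\leq t_i<T}\Big[\lambda g\Big(\frac{P_{t_i}-V_{t_i+}}{\lambda}\Big)-\lambda\tilde g\Big(\frac{V_{t_i+}-R_{t_i}}{\lambda}\Big)\Big]
\end{equation}
is the conditional expected payoff of these rules. Here $\tilde g(x)=x\,\PP(\xi>-x)=x+g(-x)$.

For $F=\Psi$ we have $g=\tilde g=\Phi$, and \eqref{gamebsde} is the game equation of \cite[Proposition 4.1]{CFL2025}. The random times in that paper have the same hazard processes as ours, but the two players randomise independently. The common error is what removes simultaneous stopping and makes the representation exact.

We say that the \emph{comparison principle for games} holds if, in every model, $P\leq P'$ and $R\leq R'$ imply $V\leq V'$.

\begin{theorem}\label{thm:game}
Let $\xi$ be any real random variable, and let $V$ solve \eqref{gamebsde}.
\begin{enumerate}
\item[(a)] The bounds $P\leq V\leq R$ hold on $S$ in every model if and only if \eqref{tail} holds.
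\item[(b)] The comparison principle for games holds if and only if $\xi$ has the law of $\zeta/U$. In that case, with $h$ as in \eqref{regbsde}, the summand in \eqref{gamebsde} equals
\[
\sup_{p\in[0,1]}\big\{p(P_{t_i}-V_{t_i+})-\lambda h(p)\big\}-\sup_{p\in[0,1]}\big\{p(V_{t_i+}-R_{t_i})-\lambda h(1-p)\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=1$. One step of the recursion is $V_{t_i}=J(P_{t_i},V_{t_i+},R_{t_i})$, where
\[
J(a,c,b)=b-\big[g(b-c)-g(a-c)\big],\qquad a<b .
\]
By backward induction and one-date models, it suffices to study $J$.

\smallskip
\noindent\emph{Step 1: Barriers.} The bounds $a\leq J\leq b$ hold for all arguments if and only if $0\leq g(x+\delta)-g(x)\leq\delta$ for all $x\in\RR$ and $\delta>0$. This says that $g(x)$ and $x-g(x)$ are non-decreasing, which is equivalent to \eqref{tail}.

\smallskip
\noindent\emph{Step 2: Comparison.} The function $J$ is non-decreasing in $c$ if and only if $x\mapsto g(x+\delta)-g(x)$ is non-decreasing for each $\delta>0$. This makes $g$ midpoint convex, and hence convex since it is measurable. Conversely, if $g$ is convex, its slopes lie in $[0,1]$ by Theorem \ref{thm:option}(b). Then $J$ is non-decreasing in each of its three variables. Two ordered triples can be compared by raising $b$ first, which preserves $a<b$. Theorem \ref{thm:option}(b) now gives the equivalence. The last assertion follows from
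\[
\tilde g(x)=x+\sup_p\{-px-h(p)\}=\sup_p\{px-h(1-p)\}.\qedhere
\]
\end{proof}

\begin{rem}
The two conditions differ. Let $\xi\geq1$ satisfy $\PP(\xi>x)=1/x$ on $[1,4]$ and $\PP(\xi>x)=1/(2\sqrt x)$ on $[4,\infty)$. Then $x-g(x)$ is non-decreasing but not concave. This law satisfies the comparison principle for options and violates it for games.
\end{rem}

\section{Bermudan Option with Several Continuations}

In contracts with switching or swing features, a holder who does not terminate chooses among several ways to continue. At a given date, let $q_0$ be the exercise value and $q_1,\dots,q_n$ the continuation values. In this section, the errors are indexed by the alternatives. The exercise value is known, so $\xi_0=0$, while $\xi_1,\dots,\xi_n$ are independent copies of $\xi$. Define
\begin{equation}\label{Hn}
H_n(q)=\EE[q_I],\qquad I=\text{the smallest index maximising }q_j+\xi_j,\quad 0\leq j\leq n .
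\end{equation}
One step of the backward recursion is $q\mapsto\lambda H_n(q/\lambda)$, and $H_1$ is the map $H$ of Section 3. As before, comparison corresponds to monotonicity of $H_n$, and a regularised price corresponds to $H_n$ being a regularised maximum.

\subsection{Pareto errors and second-price auctions}

We first study the errors $c_j/U_j$ with constants $c_j>0$. A bidder whose valuation is $q_j+c_j/U_j$ has the constant virtual valuation $q_j$ in the sense of Myerson \cite{M1981}. The next lemma is his revenue formula in this case, with a boundary term due to the infinite mean. We prove it directly.

\begin{lem}\label{lem:auction}
Let $n\geq1$, $c_0,\dots,c_n>0$ and $X_j=q_j+c_j/U_j$. Let $I$ be the index of the largest $X_j$, let $X_{(2)}$ be the second largest, and set $r=\max_j(q_j+c_j)$. Then
\begin{equation}\label{auction}
\EE[q_I]=\EE\big[r\vee X_{(2)}\big]-\sum_{j=0}^nc_j .
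\end{equation}
\end{lem}

\begin{proof}
For $x\geq r$, put $p_j(x)=\PP(X_j>x)=c_j/(x-q_j)$ and
\[
\Pi_0=\prod_j(1-p_j),\qquad \Pi_1=\sum_jp_j\prod_{k\neq j}(1-p_k).
\]
These are the probabilities that none, respectively exactly one, of the $X_j$ exceeds $x$. In particular, $\Pi_0(r)=0$. On $(r,\infty)$ the density of $X_j$ is $-p_j'$, and $-q_jp_j'=-xp_j'-p_j$. Hence, for $y>r$,
\begin{align*}
\EE\big[q_I\I_{\{X_I\leq y\}}\big]
&=\int_r^y\sum_j(-q_jp_j')\prod_{k\neq j}(1-p_k)\,dx=\int_r^y(x\Pi_0'-\Pi_1)\,dx\\
&=r-y\big(1-\Pi_0(y)\big)+\int_r^y(1-\Pi_0-\Pi_1)\,dx .
\end{align*}
The last integrand is $\PP(X_{(2)}>x)=O(x^{-2})$, and $y(1-\Pi_0(y))\to\sum_jc_j$ as $y\to\infty$. This gives \eqref{auction}.
\end{proof}

Formula \eqref{auction} makes monotonicity in $q$ evident. Convexity needs a further argument, since the second largest coordinate is not a convex function. We obtain it quantile by quantile from the following inequality, which is proved in Appendix \ref{app:logconcave}.

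\begin{lem}\label{lem:logconcave}
For $m\geq2$ and $y\in[1,\infty)^m$, let $\varphi(y)$ be the probability of at most one success in $m$ independent trials with success probabilities $1/y_1,\dots,1/y_m$. Then $\varphi$ is log-concave on $[1,\infty)^m$.
\end{lem}

\begin{pro}\label{prop:convex}
Let $n\geq1$, and let $(\zeta_0,\dots,\zeta_n)$ be any random vector with non-negative, possibly dependent, coordinates. Let $I$ be the smallest index maximising $q_j+\zeta_j/U_j$. Then $H(q)=\EE[q_I]$ is a regularised maximum, and
\begin{equation}\label{bias}
0\leq\max_jq_j-H(q)\leq\sum_{j=0}^n\EE[\zeta_j].
\end{equation}
\end{pro}

\begin{proof}
\emph{Step 1: Positive constants.} Suppose that $\zeta_j=c_j>0$ for all $j$. For $\alpha\in(0,1)$, let $x_\alpha(q)$ be the lower $\alpha$-quantile of $r\vee X_{(2)}$. We have $x_\alpha(q)\leq x$ if and only if $x\geq r$ and $\PP(X_{(2)}\leq x)\geq\alpha$. This is equivalent to
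\[
\Big(\frac{x-q_j}{c_j}\Big)_{0\leq j\leq n}\in\big\{y\in[1,\infty)^{n+1}:\ \varphi(y)\geq\alpha\big\}.
\]
The set on the right is convex by Lemma \ref{lem:logconcave}, and the vector on the left is linear in $(q,x)$. Thus $x_\alpha$ has a convex epigraph. By Lemma \ref{lem:auction},
\[
H(q)=\int_0^1x_\alpha(q)\,d\alpha-\sum_jc_j
\]
is convex. The bounds \eqref{bias} follow from $q_I\leq\max_jq_j\leq r$ and \eqref{auction}.

\smallskip
\noindent\emph{Step 2: Non-negative constants.} Replace each $c_j\geq0$ by $c_j+\eta$ and let $\eta\downarrow0$. For fixed $(U_j)$ and small $\eta$, the selected index is a maximiser of $q_j+c_j/U_j$. Almost surely, either this maximiser is unique, or all the maximisers have $c_j=0$ and hence the same value $q_j$. By bounded convergence, the functions of Step 1 converge pointwise to $H$. Convexity and \eqref{bias} pass to the limit.

\smallskip
\noindent\emph{Step 3: General case.} Conditioning on $(\zeta_j)$ shows that $H$ is an average of convex functions and that \eqref{bias} holds. We conclude by Lemma \ref{lem:fenchel}.
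\end{proof}

\subsection{Classification of the error laws}

\begin{theorem}\label{thm:many}
Let $\xi$ be any real random variable, and let $H_n$ be given by \eqref{Hn}, with a known exercise value and i.i.d.\ errors on the continuations.
\begin{enumerate}
\item[(a)] The function $H_n$ is non-decreasing for every $n\geq1$ if and only if $\xi\geq0$ almost surely and $x\,\PP(\xi>x)$ is non-decreasing on $(0,\infty)$.
\item[(b)] The function $H_n$ is a regularised maximum for every $n\geq1$ if and only if $\xi$ has the law of $\zeta/U$ with $\zeta\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Necessity in (a).} The tail condition follows from the case $n=1$ and Theorem \ref{thm:option}(a). For $x>0$, we have
\begin{equation}\label{optimism}
H_n(-x,0,\dots,0)=-xF(-x)^n .
\end{equation}
Monotonicity therefore gives $x^{1/n}F(-x)\leq y^{1/n}F(-y)$ for $0<x<y$. Letting $n\to\infty$ and then $y\to\infty$ yields $F(-x)=0$. Hence $\xi\geq0$ almost surely.

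\smallskip
\noindent\emph{Step 2: Sufficiency in (a).} Fix $j\in\{0,\dots,n\}$ and write $\bar F_j(x)=\PP(\xi_j>x)$. The function $x\bar F_j(x)$ is non-decreasing on $(0,\infty)$, including for $j=0$, where it vanishes. Condition on the other errors. Let $k$ be the index which would be selected if $j$ were absent, and set $s=q_k+\xi_k\geq q_k$. We regard the conditional expectation of $q_I$ as a function of $q_j$.

If $q_j>s$, it equals $q_j$. If $x=s-q_j>0$, it equals
\[
q_k+(q_j-q_k)\bar F_j(x)=q_k+\xi_k\bar F_j(x)-x\bar F_j(x).
\]
This expression is non-increasing in $x$ and at most $q_k+\xi_k\bar F_j(0)$. At $q_j=s$, the conditional expectation lies between $q_k+\xi_k\bar F_j(0)$ and $s$. It is therefore non-decreasing in $q_j$ on $\RR$, and so is $H_n$.

\smallskip
\noindent\emph{Step 3: Proof of (b).} Suppose that every $H_n$ is a regularised maximum. Then every $H_n$ is non-decreasing, so $\xi\geq0$ by (a). Theorem \ref{thm:option}(b) shows that $\xi$ has the law of $\zeta/U$, and necessarily $\zeta\geq0$. The converse is Proposition \ref{prop:convex}, with $\zeta_0=0$ and with $\zeta_1,\dots,\zeta_n$ independent copies of $\zeta$.
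\end{proof}

\begin{rem}
By Khinchin's theorem, a positive error has the form $\zeta/U$ exactly when $1/\xi$ has a non-increasing density on $(0,\infty)$. Examples are the half-Cauchy law and the Pareto and Fr\'echet laws of index at most one. For the Fr\'echet law of index one, $1/\xi$ is exponential. Then $1/\zeta$ has the Gamma law of shape $2$, so $\EE[\zeta]=1$, and \eqref{bias} bounds the loss by $n\lambda$ per date. In contrast, $x\Psi(-x)^2\sim(\ln x)^2/x\to0$ as $x\to\infty$. By \eqref{optimism}, the law $\Psi$ violates comparison as soon as there are two continuations.
\end{rem}

\begin{rem}
The necessity statements use the fact that the exercise value is known. Proposition \ref{prop:convex} does not, so it also applies when every action is perturbed.

Independence matters too. If $\xi_j=\zeta_j/U$ with a \emph{common} $U$, integrating the derivative of $u\mapsto\max_j(uq_j+\zeta_j)$ over $(0,1)$ gives
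\[
\EE[q_I]=\EE\big[\max_j(q_j+\zeta_j)-\max_j\zeta_j\big],
\]
whatever the signs of the $\zeta_j$. For i.i.d.\ standard Gumbel variables $\zeta_0,\dots,\zeta_n$, this is the classical thermodynamic integration formula. It says that the Boltzmann rule with a uniformly drawn inverse temperature earns the log-mean-exp value of \cite{AL2017}. This short argument is not available when the $U_j$ are independent.
\end{rem}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:threshold}(d)}\label{app:ppad}

We reduce from the problem \textsc{Pure-Circuit}, which Deligkas \emph{et al.}\ \cite{DFHM2022} proved to be PPAD-complete. An instance consists of finitely many nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must label the nodes by $0$, $1$ or $\bot$ subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If at least one input is $1$, the output is $0$.
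\item A PURIFY gate has one input and two outputs. At least one output belongs to $\{0,1\}$. If the input belongs to $\{0,1\}$, both outputs equal it.
\end{itemize}
By Step 2 of the proof of Theorem \ref{thm:threshold}, it suffices to encode an instance in a system \eqref{network}. We keep the notation $z$, $\theta$, $v_0$, $v_1$ of that proof.

\medskip
\noindent\emph{Step 1: Amplification and negation.} The function $g$ is non-decreasing on $[0,\infty)$ and $v_0>-z/\gamma$. Hence $\theta$ is a non-decreasing map of $[v_0,v_1]$ into itself. We have $\theta(v)<v$ on $(v_0,0)$ and $\theta(v)>v$ on $(0,v_1)$. The iterates $\theta^m$ therefore converge to $v_0$ uniformly on compact subsets of $[v_0,0)$, and to $v_1$ uniformly on compact subsets of $(0,v_1]$. The function
\[
\nu(v)=g(-z+\gamma v)-g(-z)
\]
satisfies $\nu(0)=0$ and $\nu'(0)=\gamma(1-g'(z))<0$. It is thus strictly decreasing on an open interval $O$ containing $0$.

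\medskip
\noindent\emph{Step 2: An a priori bound.} Our systems will satisfy $\|a\|_\infty,\|b\|_\infty\leq z+1$. Since $|g(x)|\leq|x|$, every vector $W$ with residual at most $1$ in \eqref{network} then satisfies
\[
\|W\|_\infty\leq B:=\frac{2z+3}{1-\gamma}.
\]

\noindent\emph{Step 3: Three building blocks.} Let $\ell(w)=(w-v_0)/(v_1-v_0)$. For $w,w'\in[-B,B]$, put
\[
s_1=\ell(w)-\tfrac13,\qquad s_2=\ell(w)-\tfrac23,\qquad s_3=\ell(w)+\ell(w')-\tfrac12,
\]
\[
D_1=\theta^m(\kappa s_1),\qquad D_2=\theta^m(\kappa s_2),\qquad D_3=\theta^m\big(\nu(\kappa s_3)\big).
\]
We first choose $\kappa\in(0,(v_1-v_0)/2)$ so small that, for all such $w$ and $w'$, the number $\kappa s_3$ lies in $O$ and the three arguments of $\theta^m$ lie in $[v_0,v_1]$. We also require the constant terms of the affine functions $\kappa s_i$ to have modulus less than $1$. Then $\ell(D_i)\in[0,1]$. By Step 1, we can next choose $m\geq1$ so large that, whenever $|s_i|\geq1/6$,
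\begin{equation}\label{gates}
\big|\ell(D_i)-\I_{\{s_i>0\}}\big|\leq\tfrac1{40}\quad(i=1,2),\qquad
\big|\ell(D_i)-\I_{\{s_i<0\}}\big|\leq\tfrac1{40}\quad(i=3).
\end{equation}

Each $D_i$ is computed by a chain of $m$ or $m+1$ equations of the form \eqref{network}, with one state for each application of $\theta$ or $\nu$. The state for the innermost application moves to each input with probability $\kappa/(v_1-v_0)<1/2$. Every other state moves to the preceding state of the chain with probability $1$. The entries of $a$ are $-g(\pm z)$. The entries of $b$ are $\pm z$, shifted in the innermost state by $\gamma$ times the constant term of $\kappa s_i$. All these entries have modulus strictly less than $z+1$.

\medskip
\noindent\emph{Step 4: Rounding.} The three chains are fixed finite compositions of continuous functions. We can therefore replace their irrational parameters by nearby rationals, preserving the strict inequalities above, and choose $\varepsilon\in(0,1)$ with the following property. If the inputs lie in $[-B,B]$ and each equation of a chain holds up to $\varepsilon$, then its output $\widehat D_i$ satisfies
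\begin{equation}\label{round}
\big|\ell(\widehat D_i)-\ell(D_i)\big|\leq\tfrac1{40}.
\end{equation}
All these choices depend only on $F$ and $\gamma$.

\medskip
\noindent\emph{Step 5: The reduction.} For each PURIFY gate, use one copy of the chain for $D_1$ and one of the chain for $D_2$. For each NOR gate, use one copy of the chain for $D_3$. Identify each node with the output state of the chain which computes it, and connect the inputs as in the instance. This defines a rational system \eqref{network} in polynomial time.

Let $W$ have residual at most $\varepsilon$. By Step 2, the estimate \eqref{round} applies to every chain, so $\ell(W_x)\geq-1/40$ at every node $x$. Fix rational numbers $w_0,w_1$ with $\ell(w_0)\in[1/20,1/10]$ and $\ell(w_1)\in[9/10,19/20]$. Label $x$ by $0$ if $W_x\leq w_0$, by $1$ if $W_x\geq w_1$, and by $\bot$ otherwise. By \eqref{gates} and \eqref{round}, a chain with $|s_i|\geq1/6$ has as its output label the corresponding indicator in \eqref{gates}.

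At a NOR gate, two inputs labelled $0$ give $s_3\leq-3/10$. One input labelled $1$ gives $s_3\geq9/10-1/40-1/2>1/6$. In both cases the output is correct.

At a PURIFY gate, $s_1-s_2=1/3$, so at least one of $|s_1|,|s_2|$ is at least $1/6$. The corresponding output lies in $\{0,1\}$. An input labelled $0$ gives $s_2<s_1\leq-7/30$, and an input labelled $1$ gives $s_1>s_2\geq7/30$. Since $7/30>1/6$, both outputs then equal the input. The labelling thus solves the instance. \qed

\subsection{Proof of Lemma \ref{lem:logconcave}}\label{app:logconcave}

By continuity, it suffices to work on $(1,\infty)^m$.

\medskip
\noindent\emph{Step 1: The Hessian.} Introduce the odds $a_j=1/(y_j-1)$ and set $A=1+\sum_ja_j$. Then
\[
\ln\varphi(y)=\sum_j\big[\ln(y_j-1)-\ln y_j\big]+\ln A .
\]
We have $da_j/dy_j=-a_j^2$ and $1/y_j=a_j/(1+a_j)$. For $v\in\RR^m$, it follows that
\[
-v^\top\nabla^2\ln\varphi(y)\,v=\sum_jv_j^2\Big[a_j^2-\frac{a_j^2}{(1+a_j)^2}-\frac{2a_j^3}{A}\Big]+\frac1{A^2}\Big(\sum_ja_j^2v_j\Big)^2 .
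\]
With $u_j=a_j^2v_j$, the right-hand side becomes
\[
Q_m(a,u)=\sum_j\frac{u_j^2}{a_j}\Big[\rho(a_j)-\frac2A\Big]+\frac1{A^2}\Big(\sum_ju_j\Big)^2,
\qquad \rho(s)=\frac1{1+s}+\frac1{(1+s)^2}.
\]
We must show that $Q_m\geq0$ on $(0,\infty)^m\times\RR^m$.

\medskip
\noindent\emph{Step 2: Two trials.} For $m=2$, the function $\varphi(y)=1-1/(y_1y_2)$ is positive and concave on $(1,\infty)^2$. It is therefore log-concave, and $Q_2\geq0$.

\medskip
\noindent\emph{Step 3: Reduction to two trials.} The function $\rho$ is decreasing. Since $(2+s)(1+2s)\geq2(1+s)^2$, it satisfies
\begin{equation}\label{rho}
\rho(s)\geq\frac2{1+2s},\qquad s\geq0 .
\end{equation}
If $1+2a_j\leq A$ for every $j$, all the brackets in $Q_m$ are non-negative and we are done. Otherwise, after relabelling, $a_1>b:=\sum_{j\geq2}a_j$. Then $1+2b\leq A$, so \eqref{rho} gives, for $j\geq2$,
\[
\rho(a_j)-\frac2A\geq\rho(b)-\frac2A\geq0 .
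\]
Put $w=\sum_{j\geq2}u_j$. The Cauchy--Schwarz inequality gives $\sum_{j\geq2}u_j^2/a_j\geq w^2/b$. Since $A=1+a_1+b$, we conclude that
\[
Q_m(a,u)\geq\frac{u_1^2}{a_1}\Big[\rho(a_1)-\frac2A\Big]+\frac{w^2}{b}\Big[\rho(b)-\frac2A\Big]+\frac{(u_1+w)^2}{A^2}
=Q_2\big((a_1,b),(u_1,w)\big),
\]
which is non-negative by Step 2. \qed

\end{document}
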